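# Compiling Metric Temporal Platform Constraints into Timed Macros for Golog Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The hardware of a robot imposes timing constraints that are the same for every high-level Golog program, yet they are usually enforced for one program or plan at a time. We ask whether they can be handled once, by a *compiler*: a finite-state machine that reads high-level actions, possibly ahead of their execution, and emits macros of actions with fixed rational delays. We consider finite-domain platforms with clocks and non-terminating executions in which the compiler chooses all delays. For constraints in Metric Interval Temporal Logic (MITL), we show that deciding whether a compiler exists is 3EXPTIME-complete, although no bound on its memory, lookahead or time resolution is given. The same holds for full Metric Temporal Logic (MTL) if the platform has a known bound on the number of actions per time unit. Without such a bound, the problem is undecidable for MTL. It is also undecidable for MITL if the lookahead is fixed, or if each action must have a single macro.

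## 1 Introduction

A Golog program says what a robot should do, but the robot's platform restricts when it can do so. A camera may have to warm up before every grasp, and it may have to be switched off when no grasp is imminent. Hofmann and Schupp (2022) state such requirements in MTL and run a low-level *maintenance program* concurrently with the high-level program. They then synthesize a controller for the combination.

Their motivation is that these requirements belong to the platform, so the author of the high-level program should not have to think about them. However, the synthesis is repeated for each program, and it may fail for the next one. To hide the platform, one needs a single finite maintenance layer that works for all programs.

In this paper, we study whether such a layer exists. It receives high-level actions as a stream, may buffer some of them, inserts low-level actions, and chooses all execution times. Its memory, its buffer length and the resolution of its timer are unknown. This suggests that the question is undecidable, as real-time synthesis with unbounded resources usually is. We show that it is decidable, and that leaving the buffer length open is essential.

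For finite-domain platforms on which the layer chooses all delays, we contribute (i) a decision procedure for MITL constraints, and for MTL constraints under a known bound on the action rate, with a matching 3EXPTIME lower bound, (ii) a construction of a finite layer in these cases whenever any layer works with a digital timer, and (iii) undecidability for unrestricted MTL, for every fixed lookahead, and for one macro per action.

Section 2 reviews earlier work. Sections 3 and 4 introduce platforms and MTL, and Section 5 defines the compilation problem. Section 6 solves it, Section 7 treats the undecidable variants, and Section 8 concludes. Proofs follow the references.

## 2 Background and Related Work

Golog (Levesque et al. 1997) is a programming language whose actions are described by a basic action theory (BAT). Schiffer, Wortmann, and Lakemeyer (2010) add self-maintenance under qualitative constraints. Viehmann, Hofmann, and Lakemeyer (2021) insert timed platform actions into one given plan. Hofmann and Lakemeyer (2021) and Hofmann and Schupp (2022) treat one given program against MTL on finite traces. Their games admit uncontrollable actions, whereas our only adversary is the high-level program. Banihashemi, De Giacomo, and Lespérance (2017) relate two untimed theories by mapping each high-level action to a low-level program. Our macros are a timed relative of such mappings.

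Timed synthesis against external specifications is decidable when the controller's clocks and constants are fixed in advance. This holds for undesired behavior given by a timed automaton (D'Souza and Madhusudan 2002) and for MTL on finite words (Bouyer, Bozzelli, and Chevalier 2006). Bounding the rate of events also helps (Ničković and Piterman 2010). Without such restrictions, synthesis is undecidable for MITL (Doyen et al. 2009; Brihaye et al. 2016) and for one-clock automata (Lasota et al. 2026).

Whether control is possible at some unknown sampling rate is undecidable when the controller is invoked once per period (Cassez, Henzinger, and Raskin 2002). Without an opponent, one can decide whether a timed automaton has an infinite run on some time grid (Krčál and Pelánek 2005), and whether some grid preserves its untimed language (Abdulla, Krčál, and Yi 2010). These works identify shrinking differences between clocks as the obstacle. The same obstacle appears in robust timed games (Oualhadj, Reynier, and Sankur 2014). Our treatment of it adapts the capacity argument that Bertrand et al. (2019) developed for controlling populations.

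In untimed *delay games*, one player may postpone her moves. For ω-regular conditions, constant lookahead suffices (Holtmann, Kaiser, and Thomas 2012), and the complexity is known (Klein and Zimmermann 2016a, 2016b). We reduce our problem to such a game. The reduction has to remove both the nondeterminism of MITL and the unknown time grid.

## 3 Platforms

A *timed automaton* (TA) has finitely many locations, one of them initial, finitely many clocks, and edges $(\ell,a,g,Y,\ell')$ (Alur and Dill 1994). The guard $g$ is a conjunction of comparisons of clocks with natural numbers, and $Y$ is a set of clocks. A run starts with all clocks at zero. In each step, it lets a delay $d\ge0$ pass, takes an edge whose guard then holds, and resets the clocks in $Y$.

**Definition 1 (Platform).** A *platform* is a TA $\mathcal P$ whose edge labels are actions, partitioned into high-level and low-level actions. There is at most one edge for each location and action. Each location carries a set of fluents.

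A *schedule* is a sequence $(d_1,a_1)(d_2,a_2)\dots$ of delays and actions. It is *executable* if it describes a run of $\mathcal P$. If this run visits locations with fluents $F_0,F_1,\dots$, its *fluent trace* is
$$(F_0,0)\,(F_1,d_1)\,(F_2,d_1+d_2)\dots$$
The platform has *rate bound* $v$ if no executable schedule has more than $v$ actions in a closed time interval of length one.

Platforms capture the programs of Hofmann and Schupp (2022).

**Proposition 1.** Let $\Sigma$ be a finite-domain BAT with clocks and a completely specified initial state. Let $h_1,\dots,h_r$ be its high-level actions and $\delta_{lo}$ a maintenance program over the other actions. The infinite executions of $(h_1|\cdots|h_r)^*\,\|\,\delta_{lo}$ are the infinite executable schedules of a platform. This platform has the clocks and guards of $\Sigma$ and is computable in doubly exponential time.

**Definition 2 (Plans).** A *plan set* $\Pi$ is the set of infinite sequences of high-level actions that can be read by a deterministic finite automaton. The automaton has a partial transition function and no acceptance condition, and each state has a successor. The elements of $\Pi$ are *plans*.

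The intended $\Pi$ consists of all sequences that the high-level part of the theory allows. Its automaton is the state graph of that part, without dead ends. If low-level actions do not change the fluents on which high-level programs depend, this covers all such programs at once.

Terminating programs can be padded with an action *idle*, which is enabled when the maintenance program is final and is followed only by itself. The constraint is then restricted to the positions before the padding.

**Example 1.** A robot performs *move* or *grasp* at the times $1,2,3,\dots$, which the platform enforces with a clock. The fluent $\mathit{grasping}$ holds from a grasp until the next move. The low-level actions *on* and *off* change the initially false fluent $\mathit{cam\_on}$. Using a second clock, the platform permits a grasp only if the camera has been on for at least two time units. Every sequence that begins with *move* is a plan.

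## 4 Metric Temporal Logic (MTL)

MTL formulas are given by
$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\phi\,\mathbf U_I\,\phi,$$
where $I$ is a nonempty interval with endpoints in $\mathbb N\cup\{\infty\}$. MITL is the fragment in which no interval is a single point.

We use the strict pointwise semantics. In a finite or infinite timed word $(F_0,\tau_0)(F_1,\tau_1)\dots$, the formula $\alpha\,\mathbf U_I\,\beta$ holds at position $i$ if there is $j>i$ such that $\tau_j-\tau_i\in I$, $\beta$ holds at $j$, and $\alpha$ holds strictly between $i$ and $j$. A word satisfies a formula if position $0$ does.

We omit $I=[0,\infty)$ and write $\mathbf F_I\alpha=\top\,\mathbf U_I\,\alpha$ and $\mathbf G_I\alpha=\neg\mathbf F_I\neg\alpha$. The size of an input formula counts its distinct subformulas, and all numbers are written in binary.

We use the standard translation of MITL into automata, due to Alur, Feder, and Henzinger (1996). For pointwise versions, see Brihaye, Estiévenart, and Geeraerts (2013) and, with strict until, Ho et al. (2025).

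**Proposition 2.** For an MITL formula $\xi$ with constants at most $K$, one can construct a TA with accepting locations and without silent edges that accepts exactly the finite timed words satisfying $\xi$. Its constants and its number of clocks are polynomial in $K$ and the length of $\xi$. Its size and construction time are at most exponential in these quantities.

## 5 The Compilation Problem

An infinite schedule *implements* a plan $w$ with respect to $\phi$ if it is executable, its time diverges, its high-level actions spell $w$, and its fluent trace satisfies $\phi$.

**Definition 3 (Maintenance Strategy).** A *maintenance strategy* $\sigma$ assigns a finite, possibly empty schedule to each nonempty finite prefix of a plan. For every plan $w=a_1a_2\dots$, the concatenation $\sigma(a_1)\,\sigma(a_1a_2)\cdots$ must implement $w$. The strategy

1. has *lookahead* $k$ if, for every $j$, it has emitted at least $j-k$ high-level actions after reading $j$ of them,
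2. is *digital* if there is an integer $m\ge1$ such that all its delays are multiples of $1/m$, and
3. is a *compiler* if it is computed by a deterministic finite-state machine that emits on each transition a fixed finite schedule with rational delays. These schedules are its *macros*.

Every compiler is digital, and it can be executed with a table and a single timer. A general strategy need not be computable or have bounded lookahead.

**Definition 4 (Compilation Problem).** Given $\mathcal P$, $\Pi$ and $\phi$, the *compilation problem* asks whether a compiler exists. An instance is *admissible* if $\phi$ is in MITL, or if $\phi$ is in MTL and a rate bound of $\mathcal P$ is part of the input.

**Example 2.** To save energy, the robot of Example 1 must satisfy
$$\mathbf G(\mathit{cam\_on}\to\mathit{grasping}\vee\mathbf F_{[0,2]}\,\mathit{grasping}).$$
A compiler with lookahead 1 exists. On reading $a_{j+2}$, it sets the camera at time $j$ to be on exactly if $a_{j+1}$ or $a_{j+2}$ is a grasp, and then emits $a_{j+1}$. Lookahead 0 does not suffice: the camera must stay off during an initial sequence of moves, so a sudden grasp cannot be served.

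**Example 3.** Suppose that one high-level action occurs at each positive integer time. The platform requires exactly one *refresh* in each interval $(j,j+1)$, and consecutive refreshes must be less than one time unit apart. Refreshing at the times $j+1/(j+2)$ is a maintenance strategy. There is no compiler, because the fractional parts of these times must decrease forever.

## 6 Approach

We fix an admissible instance and proceed in three steps: (1) we let the strategy certify $\phi$ in a way that needs only finite lookahead, (2) we replace delays by regions and find an ω-regular condition that accounts for the unknown time grid, and (3) we solve the resulting untimed delay game. Throughout, "exponential" means bounded by $2^{p(N)}$ for a polynomial $p$ and the input size $N$.

### 6.1 Certificates

A strategy cannot be asked to output an accepting run of the usual automaton for $\phi$, since even the first step of that run may depend on the entire plan. We therefore separate the timed near future from the untimed far future. Ničković and Piterman (2010) use a separation of this kind under a rate bound. Here, the strategy will certify the near future for every possible far future.

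First, we remove unbounded intervals other than $[0,\infty)$. For $\chi=\alpha\,\mathbf U\,\beta$ and $a\ge1$, time-divergent words satisfy
$$\alpha\,\mathbf U_{[a,\infty)}\beta\equiv\chi\wedge\mathbf G_{[0,a)}(\alpha\wedge\chi),\qquad
\alpha\,\mathbf U_{(a,\infty)}\beta\equiv\chi\wedge\mathbf G_{[0,a]}(\alpha\wedge\chi).$$
From right to left, apply $\chi$ at the last position whose distance is less than $a$, respectively at most $a$. The interval $(0,\infty)$ is split into $(0,1)$ and $[1,\infty)$. This rewriting is linear and preserves MITL.

Let $n$ be the number of subformulas of the resulting $\phi$, and let $K\ge1$ bound its constants. Let $\mathcal U$ be the set of its until subformulas with interval $[0,\infty)$.

**Definition 5 (Checkpoints and Guesses).** The *checkpoints* of a time-divergent word are the positions $p_0=0$ and
$$p_{k+1}=\min\{i\mid\tau_i>\tau_{p_k}+K\}.$$
A *guess* is a sequence $\Gamma_0,\Gamma_1,\dots$ of subsets of $\mathcal U$. It decorates the word with new propositions: $\sharp$ holds exactly at the checkpoints, and $g_\chi$ holds exactly at those $p_k$ with $\chi\in\Gamma_k$.

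Intuitively, $\Gamma_k$ lists the unbounded untils that are true at $p_k$. We translate each subformula $\psi$ into a formula $\hat\psi$ that relies on this list. The translation commutes with Boolean connectives and bounded untils. For $\chi=\alpha\,\mathbf U\,\beta$, put
$$\hat\chi=(\hat\alpha\wedge\neg\sharp)\,\mathbf U\,\big(\hat\beta\vee(\hat\alpha\wedge g_\chi)\big),\qquad
\chi^\circ=(\hat\alpha\wedge\neg\sharp)\,\mathbf U\,\hat\beta .$$
A guess is *valid* if the following hold for each $\chi\in\mathcal U$:

- **(V1)** For all $k$, we have $\chi\in\Gamma_k$ iff $\hat\chi$ holds at $p_k$.
- **(V2)** For infinitely many $k$, either $\chi\notin\Gamma_k$ or $\chi^\circ$ holds at $p_k$.

Let $\Xi=\{\hat\phi\}\cup\{\hat\chi,\neg\hat\chi,\chi^\circ\mid\chi\in\mathcal U\}$. For $\gamma\in(2^{\mathcal U})^n$, the *window* $W_k(\gamma)$ is the finite word from $p_k$ to $p_{k+n}$, shifted to start at time zero. It is decorated using $\gamma$ at $p_{k+1},\dots,p_{k+n}$.

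**Lemma 1.** For every time-divergent word:

1. Exactly one guess is valid. Under it, $\hat\psi$ and $\psi$ hold at the same positions, for every subformula $\psi$.
2. Under any guess, a formula $\xi\in\Xi$ holds at $p_k$ iff $W_k(\Gamma_{k+1},\dots,\Gamma_{k+n})$ satisfies $\xi$.

For each $\xi\in\Xi$, there is a TA $\mathcal A_\xi$ that accepts a window of a fluent trace iff the window satisfies $\xi$. For MITL, this is Proposition 2, as $\xi$ has at most exponential length. With a rate bound $v$, a window has at most $n(Kv+1)+1$ positions. The automaton then resets a fresh clock at each position. It stores all letters and all comparisons of clocks with $0,\dots,K$, and these determine the truth of $\xi$.

In both cases, $\mathcal A_\xi$ has exponentially many clocks, exponential constants and doubly exponential size. This is the only place where admissibility is used.

**Definition 6 (Certificate Automaton).** A *claim* is a pair $(\gamma,\xi)\in(2^{\mathcal U})^n\times\Xi$. The TA $\mathcal C$ simulates $\mathcal P$ and detects checkpoints with an additional clock. At each checkpoint $p_k$, it chooses a set of claims and records it on the edge. For each chosen claim $(\gamma,\xi)$, it starts a copy of $\mathcal A_\xi$ on $W_k(\gamma)$. This copy must accept at $p_{k+n}$, after which its clocks are reused.

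The automaton handles position $0$ on an initial edge at time zero. We ignore this edge when we speak of the schedule of a run.

**Theorem 1.** The TA $\mathcal C$ has exponentially many clocks, exponential constants and doubly exponential size. There is a deterministic parity automaton $\mathcal D_\phi$ over its edges, of doubly exponential size and with exponentially many priorities, such that:

1. If $\mathcal D_\phi$ accepts the edges of a run of $\mathcal C$, then the schedule of this run is executable and time-divergent, and its fluent trace satisfies $\phi$.
2. Every schedule $s$ with these three properties has such a run $\mathrm{cert}(s)$. These runs can be chosen so that each finite prefix of $\mathrm{cert}(s)$ is determined by a finite prefix of $s$.

Both automata are computable in doubly exponential time.

### 6.2 Regionalization

Let $\mathcal C$ have $c$ clocks and largest constant $M$. The *region* of a valuation $\nu$ records $\min(\lfloor\nu(x)\rfloor,M+1)$ for each clock $x$. It also records the order, with ties, of $0$ and the fractional parts of all clocks, including those above $M$.

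At time $t$, the *marks* are the points $t$ and $t-\nu(x)$, for all clocks $x$, on the circle $\mathbb R/\mathbb Z$. They cut the circle into at most $c+1$ open *arcs*. We number marks and arcs in cyclic order, starting from $t$. The *type* of a delay $d$ consists of $\min(\lfloor d\rfloor,M+1)$ and the number of the mark or arc in which $t+d$ lies. The region of $\nu$ and the type of $d$ determine the region of $\nu+d$.

**Definition 7 (Abstract Path).** An *abstract step* consists of a region, a delay type for this region, and an edge whose guard holds after such a delay. An *abstract path* is a sequence of abstract steps that starts in the initial location and region, and in which each step starts where the previous one ends.

Every run has an abstract path. Conversely, choosing any delays of the prescribed types turns an abstract path into a run.

After a step, every mark is either an old mark or the point $t+d$. Hence the step cuts at most one old arc into two parts. Each uncut arc, and each of the two parts, lies inside a single new arc. The abstract step determines which old arcs meet which new arcs.

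Regions do not show whether a path can be followed on a grid. The next notion does.

**Definition 8 (Squeeze).** A *squeeze* along an abstract path is a sequence $T_0,T_1,\dots$, where $T_i$ is a nonempty set of cyclically consecutive arcs after $i$ steps. Every arc at that stage that meets an arc of $T_{i+1}$ must belong to $T_i$. The step from $T_i$ to $T_{i+1}$ is *strict* if some arc of $T_i$ meets a new arc outside $T_{i+1}$. An infinite abstract path is *stable* if none of its squeezes has infinitely many strict steps.

Intuitively, a squeeze is an interval of the circle that never grows and that shrinks at each strict step. In Example 3, the interval from $0$ to the latest refresh is such a squeeze.

**Theorem 2.**

1. If all delays of an infinite run are multiples of $1/m$, then its abstract path is stable.
2. Let $\mathcal G$ be a finite graph with an initial node, in which every node has a successor and every edge is silent or labeled with an abstract step. Suppose that every infinite path from the initial node spells a stable infinite abstract path. Then one can compute a number $m$ and a finite-state procedure that follows any such path. It assigns to each step, when the step is taken, a delay of the prescribed type that is a multiple of $1/m$.

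The finiteness of $\mathcal G$ matters. Stability alone does not give a common bound on the number of strict steps of different squeezes.

### 6.3 Delay Games

A *delay game* has a winning condition over pairs of letters from two finite alphabets. Given a *delay function* $f:\mathbb N\to\mathbb N_{>0}$, Player I chooses $f(i)$ letters in round $i$, and Player O then chooses one. Player O wins if the two resulting sequences, paired position by position, satisfy the condition. The function is *constant* if $f(i)=1$ for all $i>0$.

**Proposition 3 (Klein and Zimmermann 2016a, 2016b).** For a condition given by a deterministic parity automaton, one can decide in time exponential in its size whether Player O wins for some delay function. If she does, she wins for a constant one with $f(0)$ exponential in that size. For conditions given in LTL, the same question is 3EXPTIME-hard.

A *block* is a finite sequence of abstract steps whose last action is high-level and which contains no other high-level action.

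**Definition 9 (Compilation Game).** Player I plays high-level actions $a_1a_2\dots$, and Player O plays blocks $b_1b_2\dots$. Player O wins if $a_1a_2\dots\notin\Pi$, or if all of the following hold:

- **(W1)** The sequence $b_1b_2\dots$ is an abstract path, and each $b_j$ ends with $a_j$.
- **(W2)** $\mathcal D_\phi$ accepts the edges of this path.
- **(W3)** The path is stable.

There are infinitely many blocks, but only finitely many need to be distinguished.

**Lemma 2.** In doubly exponential time, one can construct a delay game with a deterministic parity condition that has the same winner as the compilation game for every delay function. The same holds if (W3) is omitted.

**Theorem 3.** For an admissible instance, the following are equivalent:

1. A compiler exists.
2. A digital maintenance strategy exists.
3. Player O wins the compilation game for some delay function.

Moreover, a maintenance strategy exists iff Player O wins the game without (W3) for some delay function.

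### 6.4 Decidability

The game mentions neither the memory nor the time resolution of the compiler, and Proposition 3 takes care of the lookahead. This gives the main result.

**Theorem 4.** For admissible instances, the compilation problem is 3EXPTIME-complete, and so is the question whether any maintenance strategy exists. If a compiler exists, then one with at most triply exponential lookahead can be computed.

The upper bounds also hold when $\mathcal P$ and $\Pi$ are given by a BAT and a maintenance program as in Section 3. The lower bounds hold already for explicit platforms with one clock and rate bound 2, and formulas without timing constraints.

Thus dense time and the search for a resolution do not raise the complexity above that of untimed LTL delay games.

## 7 Undecidable Variants

The construction uses admissibility to check windows, and it adds lookahead and memory to produce certificates. The next theorem shows that none of these ingredients can simply be dropped.

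**Theorem 5.** The following questions are undecidable:

1. Given $\mathcal P$, $\Pi$ and an MTL formula, is there a compiler?
2. For any fixed $k\ge0$: given $\mathcal P$, $\Pi$ and an MITL formula, is there a compiler with lookahead $k$?
3. Given $\mathcal P$, $\Pi$ and an MITL formula, is there a compiler with one state, that is, with one macro per high-level action?

In the second reduction, the program asks about an action that the compiler has already emitted and can no longer change. Events that cannot be announced in advance allow the same kind of test, which is why our model excludes them.

## 8 Conclusion

We have asked whether the timing constraints of a finite-domain platform can be enforced for all high-level programs by one finite machine that reads ahead and chooses all delays. The question is 3EXPTIME-complete for MITL, and for MTL under a rate bound. A suitable machine can be constructed whenever one exists.

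The time bound applies to the decision. The compiler that we construct may be much larger, and we do not know the best bound on its resolution. It also remains open which forms of uncertain action durations can be admitted without losing decidability.

## Proofs

We use two standard constructions. A nondeterministic Büchi automaton with $s$ states has an equivalent deterministic parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities (Piterman 2007). A Boolean combination of parity conditions with $d$ priorities in total becomes a single parity condition by appearance records (see Thomas 1997). This multiplies the number of states by $2^{O(d\log d)}$ and uses $O(d)$ priorities.

### Proof of Proposition 1

In the theories of Hofmann and Schupp (2022), preconditions, tests, effects and resets do not mention clock values, and each action has one guard. An action sequence therefore determines the true fluents, the resets and the set of possible remaining programs, whatever the delays are.

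A location consists of these fluents and this set, provided that the set is nonempty. There are exponentially many ground fluents. There are also at most exponentially many remaining programs: their number multiplies under $\|$ and is additive, up to a constant, under the other constructs. This gives the size bound. By König's lemma, an infinite run through these sets comes from an infinite execution of the program. ∎

### Proof of Lemma 1

(1) We argue by induction on subformulas. Only the case $\chi=\alpha\,\mathbf U\,\beta\in\mathcal U$ needs an argument. Suppose that $\hat\alpha,\hat\beta$ agree with $\alpha,\beta$ everywhere. Let $p$ be the first checkpoint strictly after position $i$. Then:

- $\chi$ holds at $i$ iff $\chi^\circ$ holds at $i$, or $\alpha$ holds throughout $(i,p]$ and $\chi$ holds at $p$.
- $\hat\chi$ holds at $i$ iff $\chi^\circ$ holds at $i$, or $\alpha$ holds throughout $(i,p]$ and $g_\chi$ holds at $p$.

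So $\hat\chi$ agrees with $\chi$ everywhere if $g_\chi$ agrees with $\chi$ at all checkpoints. It remains to show that this agreement is equivalent to (V1) and (V2) for $\chi$.

Assume the agreement. Then (V1) is immediate. If $\chi\in\Gamma_k$, take a witness $j>p_k$ for $\chi$, and let $p_l$ be the last checkpoint before $j$. Then $l\ge k$ and $\chi^\circ$ holds at $p_l$. This gives (V2).

Conversely, assume (V1) and (V2). If $\chi$ holds at $p_k$, choose $j$ and $l$ as before. By (V1), $\chi\in\Gamma_l$. As $\alpha$ holds throughout $(p_k,p_l]$, the second equivalence and (V1) propagate this membership back to $\Gamma_k$.

Now suppose $\chi\in\Gamma_k$. Then either $\chi^\circ$ holds at $p_k$, or $\alpha$ holds throughout $(p_k,p_{k+1}]$ and $\chi\in\Gamma_{k+1}$. By (V2), repeating this argument reaches a checkpoint at which $\chi^\circ$ holds. Hence $\chi$ holds at $p_k$.

(2) Evaluated at a position $i\le p_l$, each until in a formula of $\Xi$ inspects only positions up to $p_{l+1}$. A bounded until does so because its constants are at most $K$, and an unbounded one because it cannot pass $\sharp$. The nesting depth is at most $n$, so nothing after $p_{k+n}$ affects the truth value at $p_k$. The new propositions occur only under a strict until, so their values at $p_k$ are irrelevant. ∎

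### Proof of Theorem 1

At most $(n+1)\,2^{n^2}|\Xi|$ copies of window automata are active at once. A product of exponentially many automata of doubly exponential size still has doubly exponential size. This gives the bounds for $\mathcal C$.

Let $Z_k$ be the set of claims recorded at $p_k$. For a guess, write $\gamma_k=(\Gamma_{k+1},\dots,\Gamma_{k+n})$. Consider the edge sequences that have infinitely many checkpoints and admit a guess with these properties:

- $(\gamma_0,\hat\phi)\in Z_0$.
- For all $k$ and $\chi$, the set $Z_k$ contains $(\gamma_k,\hat\chi)$ if $\chi\in\Gamma_k$, and $(\gamma_k,\neg\hat\chi)$ otherwise.
- For each $\chi$, there are infinitely many $k$ with $\chi\notin\Gamma_k$ or $(\gamma_k,\chi^\circ)\in Z_k$.

A Büchi automaton recognizes these sequences by storing $n+1$ consecutive sets of the guess and a counter for the recurrence conditions. It has $2^{O(n^2)}$ states. Let $\mathcal D_\phi$ be its determinization.

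(1) The schedule is executable because $\mathcal C$ simulates $\mathcal P$. There are infinitely many checkpoints, so time diverges and every started copy is required to accept. Thus each recorded claim is true of its window. By Lemma 1(2), the guess is valid and $\hat\phi$ holds at position $0$. By Lemma 1(1), so does $\phi$.

(2) At $p_k$, record exactly the claims $(\gamma,\xi)$ such that $W_k(\gamma)$ satisfies $\xi$. For each of them, use the first accepting run of $\mathcal A_\xi$ in a fixed order on edge sequences. By Lemma 1, the valid guess witnesses acceptance. Up to $p_k$, the resulting run depends only on the schedule up to $p_{k+n}$. ∎

### Proof of Theorem 2

Write $|T|$ for the total length of the arcs in $T$.

(1) Up to finitely many points, the union of $T_{i+1}$ is contained in the union of $T_i$. At a strict step, a nonempty interval is lost. All marks are multiples of $1/m$, so $|T_i|$ then drops by at least $1/m$. A squeeze therefore has at most $m$ strict steps.

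(2) Let $\mathcal G$ have $r$ nodes, and put $B=r(c+1)^2$.

*Every finite squeeze along a path from the initial node has at most $B$ strict steps.* All steps that leave a reachable node start in the same region, which has at most $(c+1)^2$ nonempty sets of consecutive arcs. If there were more than $B$ strict steps, two of them would start at the same node with the same set. Repeating the part between them forever would give an infinite path of $\mathcal G$ that is not stable.

*The procedure.* Put $m=2\cdot3^B$. The integer part of each delay is the number recorded in its type. If the type names a mark, this determines the fractional part. If it names an arc of length $h/m$ with $h\ge2$, choose the point $\lfloor h/2\rfloor/m$ after the beginning of the arc. Both parts then have at least a third of its length. All marks remain multiples of $1/m$. The procedure only has to store the fractional parts of the clocks, so it is finite-state.

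*The procedure never gets stuck.* Suppose that it has performed $j$ steps, and let $A$ be a current arc. Put $T_j=\{A\}$. Going backwards, let $T_i$ consist of the arcs after $i$ steps that meet an arc of $T_{i+1}$. The arcs that meet an interval of the circle are cyclically consecutive, so this is a squeeze. Initially there is only one arc, so $|T_0|=1$.

At a non-strict step, $|T_{i+1}|=|T_i|$. At any step, each uncut arc of $T_i$ lies inside an arc of $T_{i+1}$. If an arc of $T_i$ is cut, at least one of its parts does. Hence $|T_{i+1}|\ge|T_i|/3$.

There are at most $B$ strict steps, so $A$ has length at least $3^{-B}=2/m$. The next step can therefore be performed. ∎

### Proof of Lemma 2

There are at most $(M+2)^c(c+1)^{c+1}$ regions, which is doubly exponential. A Büchi automaton with polynomially many states in $c$ guesses a squeeze and checks that infinitely many of its steps are strict. Determinizing and complementing it gives a parity automaton for stability. It has doubly exponential size and exponentially many priorities.

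Combine this automaton with $\mathcal D_\phi$ and with a check that consecutive steps fit together. The result is a deterministic parity automaton $\mathcal D$ of doubly exponential size. It accepts the stable abstract paths that satisfy (W2).

Given the state $q$ of $\mathcal D$ before a block, only three things about the block matter: its high-level action $a$, the state $q'$ that it reaches, and the largest priority $\pi$ that it visits. By graph search, fix a representative block for each tuple $(q,a,q',\pi)$ that has one.

In the new game, Player O plays pairs $(q',\pi)$. The winning condition follows the corresponding representatives and runs the automaton of $\Pi$. If the input leaves $\Pi$, it accepts. If no representative exists, it rejects unless the input later leaves $\Pi$. Its size is polynomial in the sizes of $\mathcal D$ and the automaton of $\Pi$.

Replacing blocks by pairs, or pairs by representatives, translates winning strategies in both directions. If (W3) is omitted, leave out the automaton for stability. ∎

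### Proof of Theorem 3

(1 ⇒ 2) A compiler uses finitely many rational delays.

(2 ⇒ 3) For a plan $w$, let $s(w)$ be the schedule produced by the digital strategy. Cut the abstract path of $\mathrm{cert}(s(w))$ into blocks. It satisfies (W1) and (W2) by Theorem 1(2), and (W3) by Theorem 2(1).

Its first $j$ blocks are determined by a finite prefix of $s(w)$, and hence by a finite prefix of $w$. The prefixes of plans form a finitely branching tree whose infinite branches are exactly the plans. By König's lemma, one prefix length $n_j$ suffices for all plans.

Choose $f$ with $f(0)+\dots+f(j-1)\ge n_j$ for all $j\ge1$. Player O wins by playing these blocks as long as the input is a prefix of a plan.

(3 ⇒ 1) By Lemma 2 and Proposition 3, Player O wins with a constant delay function, say with $f(0)=k+1$. Once the pending letters are stored in the state, this is a finite parity game, so she has a positional winning strategy. This gives a finite machine that emits nothing on the first $k$ letters and one representative block on each later letter.

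Take the product of this machine with the automaton of $\Pi$, and subdivide each transition into its abstract steps. The resulting graph satisfies the hypothesis of Theorem 2(2). Composing the machine with the procedure from that theorem gives a finite-state machine that emits fixed schedules with rational delays.

On every plan, its output is the schedule of a run of $\mathcal C$ that satisfies (W1) and (W2). By Theorem 1(1), this schedule implements the plan. The machine is therefore a compiler with lookahead $k$.

For the last statement, the argument for (2 ⇒ 3) applies to any maintenance strategy once (W3) is omitted. Conversely, a winning strategy without (W3) yields a maintenance strategy by choosing arbitrary delays of the prescribed types. ∎

### Proof of Theorem 4

*Upper bounds.* By Theorem 3 and Lemma 2, each question reduces to a parity delay game of doubly exponential size. Proposition 3 solves it in triply exponential time and gives the bound on the lookahead. All steps in (3 ⇒ 1) are effective.

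The numbers of locations and edges of $\mathcal P$, and the size of the automaton of $\Pi$, enter the size of the game only polynomially. The bounds therefore survive the doubly exponential translation of Section 3.

*Lower bounds.* Take an LTL delay game with formula $\psi$. We may assume that it has $r\ge1$ input and $r$ output propositions. There are two high-level and two low-level actions, and each of them writes a bit. Every high-level sequence is a plan.

The platform enforces one action per time unit. It works in rounds of $r$ high-level actions followed by $r$ low-level actions. Its fluents show the last bit and the position in the round. Obtain $\phi$ by restricting the temporal operators of $\psi$ to the beginnings of rounds and by reading each proposition at its offset in the round. This takes polynomial time.

A maintenance strategy determines each output letter from a finite prefix of the input, and it ensures $\psi$. By König's lemma, such a strategy exists iff Player O wins the LTL game for some delay function. All strategies on this platform are digital. By Theorem 3, one exists iff a compiler does. Proposition 3 gives both lower bounds. ∎

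### Proof of Theorem 5

We reduce from the halting problem of a deterministic Turing machine on the empty, one-way infinite tape. Its initial state is not halting.

A *row* is a word $\vdash s_1\cdots s_r\dashv$ whose inner symbols are tape symbols, possibly paired with a state. A local rule $f$ computes the next inner symbol from the current one and its two neighbors. A head that leaves the row disappears. A row is *initial* if it encodes the initial configuration on some number of blank cells, and *halting* if it contains the halting state. The machine halts iff $f$ takes some initial row to a halting row in finitely many steps.

Each symbol is a low-level action, and we call its occurrences *cells*. In all three reductions, guards depend only on the action, so the platforms can also be written as finite-domain BATs.

Parts 1 and 2 restart a faulty simulation until its errors stop, as in Mayr (2003) and Ouaknine and Worrell (2006). Parts 2 and 3 use an observation also used by Brihaye et al. (2016). If $\theta$ holds at exactly one position, then the MITL formula
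$$\mathbf F_{[0,1]}\theta\wedge\mathbf F_{[1,2]}\theta\tag{$*$}$$
says that this position is exactly one time unit ahead.

*Common platform for parts 1 and 2.* A clock $y$ is reset by every low-level action. The low-level action *tick* has guard $x=1$ and resets $x$. Cells have guard $y>0\wedge x<1$, and high-level actions have guard $y=0$.

The locations enforce that rows and ticks alternate. Thus each row is written at distinct times inside an interval $(j,j+1)$. They also enforce that the first row, and every row following a halting row, is initial. We call these rows *restarts*. The fluents show the last action and, at each tick, whether the completed row is halting.

**(1)** There is one high-level action, which the platform demands once after each tick. The MTL formula states that:

- Each cell is followed by a cell exactly one time unit later.
- For an inner cell of a non-halting row, that later cell carries the symbol prescribed by $f$.
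- Infinitely many rows are halting.

If the machine halts, a compiler repeats the halting computation forever, with the cells of all rows at the same rational offsets.

Conversely, suppose that a compiler exists. By the first condition, the lengths of the rows never decrease. They are bounded because the compiler is digital. From some point on, all rows therefore have the same length and the same offsets, and each row that is not a restart follows from its predecessor by $f$. By the third condition, a later restart leads to a halting row. So the machine halts.

**(2)** The high-level actions are *ok* and *check*, and all sequences are plans. After each cell outside the first row, the platform demands exactly $k+2$ high-level actions. They take no time.

If the last of them is *check*, the platform enters a location with a special fluent $\theta$. Its other fluents show the symbol of the cell and whether its row is a restart. Afterwards $\theta$ is false forever, and the platform permits only high-level actions and an unguarded low-level action *wait*.

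The check *succeeds* if there is a cell exactly one time unit earlier. If the checked cell is an inner cell of a row that is not a restart, the earlier cell must also be inner, and $f$ must map its neighborhood to the checked symbol. By $(*)$, success is expressible in MITL. The formula states that either $\theta$ occurs and the check succeeds, or $\theta$ never occurs and infinitely many rows are halting.

If the machine halts, the periodic sequence of rows from part 1 passes every check. It is produced by a compiler with lookahead 0, which waits one time unit before each action once a check has occurred.

Conversely, take a compiler with lookahead $k$ and its schedule for $\mathit{ok}^\omega$. Consider a cell that is followed by the high-level actions numbered $j+1,\dots,j+k+2$. After reading $j+k+1$ letters, the compiler has emitted action $j+1$, and hence the cell. On the plan $\mathit{ok}^{\,j+k+1}\,\mathit{check}\,\mathit{ok}^\omega$, it therefore produces the same schedule up to this cell, and the cell is checked.

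Thus every cell outside the first row would pass its check. The rows are finite because time diverges, and their lengths never increase. From some point on, they have the same length and the same offsets. As in part 1, the machine halts.

**(3)** The platform has no clocks and permits every action. Its fluents show the last action. The high-level actions are $a,b,e,z$, and all sequences are plans. We say that an occurrence of $b$ *points to* a cell if it comes exactly one time unit after that cell. The formula states:

- **(a)** If the plan contains no $a$, then no cell occurs.
- **(b)** On the plan $abz^\omega$, the cells spell a finite sequence of rows. The first row is initial and the last is halting. The $b$ points to the first cell.
- **(c)** On a plan $ab^jbz^\omega$ with $j\ge1$, if the second-last $b$ points to a cell that is not the last cell, then the last $b$ points to the next cell.
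- **(d)** On a plan $ab^jebz^\omega$ with $j\ge1$, suppose that the second-last $b$ points to a cell outside the last row. Then the last $b$ also points to a cell. This cell has the same symbol if the former is a border, and otherwise the symbol prescribed by $f$. For $j=1$, it is the first cell of the second row.

The shapes of these plans, the shape of the rows and the last two occurrences of $b$ are definable without timing constraints. By $(*)$, the whole formula is therefore in MITL.

Suppose that a one-state compiler exists. Applying it to the plans $h^\omega$ and $hh'^\omega$ with $h'\ne h$ shows that the macro of each action $h$ has positive duration and contains exactly one high-level action, namely $h$. By (a), only the macro of $a$ contains cells.

Let $\beta$ and $\eta$ be the durations of the macros of $b$ and $e$. By (b), (c) and induction, the $j$-th $b$ in a plan beginning with $ab^j$ points to the $j$-th cell, if that cell exists. In particular, consecutive cells are $\beta$ apart.

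Let $W$ be the length of the first row. Condition (d) for $j=1$ gives $\beta+\eta=W\beta$. For general $j$, condition (d) therefore relates cell $j$ to cell $j+W$. By induction, every row has length $W$ and follows from its predecessor by $f$. So the machine halts.

Conversely, take a halting computation with rows of length $W$ and cells $s_1,\dots,s_R$, and put $\beta=1/R$. The macros
$$a\mapsto(0,a)(\beta,s_1)\cdots(\beta,s_R),\qquad b\mapsto(\beta,b),\qquad e\mapsto((W-1)\beta,e),\qquad z\mapsto(1,z)$$
satisfy (a)–(d), so they form a one-state compiler. ∎
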